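\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Worst-Case Noise Exponents for Two-Dimensional Fourier Phasing
with a Phase-Uncertain Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang and Liao showed that one oversampled diffraction pattern
determines a real object with high probability even when the random mask
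is only roughly calibrated. We determine how much of this survives
worst-case noise of root mean square $\ep$. The images are square of side
$N$, and the mask phases and calibration errors are independent and
uniform, the errors being at most $\delta\pi$.

For $\ep\le\delta$, no reconstruction method can guarantee an error below
$c\min(\delta^{1/4}\ep^{3/4},N^{1/2}\ep)$. This bound is attained up to a
factor $N^{o(1)}$ for fully supported objects of bounded contrast, when
$\delta$ is fixed in the uniqueness range and $\ep$ is a negative power of
$N$. Under the same assumptions, the worst solution that fits the data and
the mask constraint has the exponent $2/3$ in place of $3/4$, while an
exactly known mask gives the exponent $1$. The method attaining $3/4$ is
not claimed to be computationally efficient.
\end{abstract}
\maketitle

\section{Introduction}

In diffractive imaging an object must be inferred from the modulus of its
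Fourier transform. In two dimensions the modulus generically determines
the object up to a constant phase, a shift and the twin image \cite{Hayes}.
A known random mask, together with a mild object constraint, removes the
last two ambiguities \cite{F12}. Simulations with such a mask show errors
of about twice the noise level \cite{FL12}.

Fannjiang and Liao \cite{FL13} asked what happens if each mask phase is
known only to within $\delta\pi$. They found that uniqueness persists for
a wide range of $\delta$, and they observed good numerical behavior under
Gaussian and Poisson noise. The natural strengthening of their theorem
would be an error bound proportional to the noise. We show that there is
no such bound uniform in the image size, for any $\delta>0$ and any
method, and we find what replaces it.

Later work established local convergence of the Douglas--Rachford
algorithm for one known mask \cite{CF} and carried the mask phase
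constraint over to blind ptychography \cite{FC}. The recovery and noise
guarantees in \cite{CLS,HWZ,HL,CJWX} concern exactly known masks whose
number grows with the image size. Information-theoretic limits have been
studied for binary objects under Poisson noise \cite{EE}, and for unknown
phase distortions in a speckle model with a random sensing matrix
\cite{LYCM}.

Closest to our lower bounds is the work of Barnett, Epstein, Greengard and
Magland \cite{BEGM} on phasing without a mask. They observed that
differences of opposite translates of an image leave its Fourier modulus
unchanged to first order, so that a loose support constraint destroys
Lipschitz stability. We use the same directions. Here, however, the support
is exact, and the perturbations must also respect the mask constraint and
even the distribution of the calibration errors. To our knowledge, neither
lower nor upper noise bounds were known in the setting of \cite{FL13}.

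Our results are summarized below. They hold for worst-case noise of level
$\ep=N^{-s}$, fully supported objects of bounded contrast and the
full-range, high-resolution mask model of \cite{FL13}, with $\delta$ fixed
in the uniqueness range. Factors $N^{o(1)}$ are omitted.
\begin{center}
\begin{tabular}{l|l}
Setting & Error\\ \hline
known mask, any solution fitting the constraints & at most $\ep$\\
uncertain mask, best possible method & $\min(\ep^{3/4},N^{1/2}\ep)$\\
uncertain mask, worst solution fitting the constraints
 & $\min(\ep^{2/3},N^{1/2}\ep)$
\end{tabular}
\end{center}

Section \ref{sec:set} sets up the problem and Section \ref{sec:exp} states
the main theorems. Section \ref{sec:amb} describes all approximate
solutions of the phasing problem, which is the basis of the upper bounds.
Section \ref{sec:dec} defines the optimal method, and Section
\ref{sec:con} concludes. The proofs are in Appendices A--E.

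\section{Noisy phasing with a phase-uncertain mask}\label{sec:set}

Let $\cN=\{0,\dots,N\}^2$, $\mathbf N=(N,N)$ and
$\cL=\{0,\frac1{2N+1},\dots,\frac{2N}{2N+1}\}^2$. For finitely supported
arrays on $\ZZ^2$ put
\[
\langle g,h\rangle=\frac1{|\cN|}\sum_n\overline{g(n)}h(n),\quad
\hat g(\omega)=\frac1{|\cN|^{1/2}}\sum_ng(n)e^{-2\pi in\cdot\omega},\quad
g^*(n)=\overline{g(\mathbf N-n)},
\]
and $\|g\|^2=\langle g,g\rangle$. For a function of the frequency,
$\|\cdot\|$ is the root mean square over $\cL$ unless we say otherwise.
Then $\|\hat g\|=\|g\|$ whenever the support of $g$ fits in a square with
$2N+1$ pixels on a side. The \emph{density} of $S\subset\cN$ is
$|S|/|\cN|$.

The mask is $\mu=e^{i(\phi_0+\psi)}$. The known phases $\phi_0(n)$ are
uniform on $[-\pi,\pi)$, the unknown calibration errors $\psi(n)$ are
uniform on $[-\delta\pi,\delta\pi]$, and all these variables are
independent. Note that the $\mu(n)$ are independent, uniform on the unit
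circle and independent of $\psi$.

The object $f$ is deterministic and supported in $\cN$. The masked object
is $g=\mu f$, and the data are any array $Y$ on $\cL$ with
\begin{equation}\label{noise}
\|\,Y-|\hat g|\,\|\le\ep .
\end{equation}
Thus the noise may depend on $g$. A \emph{decoder} is a Borel map from
$(\phi_0,Y)$ to an estimate $\tilde f$, and its error is
$e(\tilde f)=\min_\pm\|\tilde f\pm f\|$. We assume full support and
bounded contrast,
\begin{equation}\label{contrast}
1\le|f(n)|\le L,\qquad n\in\cN,
\end{equation}
so that absolute and relative errors are comparable. Following
\cite{FL13}, we consider two object constraints:
\begin{equation}\label{range}
f\text{ real and }0<\delta<\tfrac12,\qquad\text{or}\qquad
f\text{ nonnegative and }0<\delta<1 .
\end{equation}
A pair $(\tilde f,\tilde\psi)$ of arrays on $\cN$ is \emph{feasible} if
$\tilde f$ is real or nonnegative, as the case may be,
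$|\tilde\psi|\le\delta\pi$, and $\tilde g=e^{i(\phi_0+\tilde\psi)}\tilde f$
satisfies \eqref{noise}. We do not impose \eqref{contrast} on $\tilde f$.

Throughout, $\ell=\log N$. We write $X\la X'$ for $X\le N^{o(1)}X'$, and
``w.h.p.'' for ``with probability tending to one as $N\to\infty$''. These
statements and the positive constants $c,C$ may depend on fixed parameters
such as $\delta$ and $L$. They are uniform in $f$, $Y$ and the feasible
pair.

We often use the following consequence of Hoeffding's inequality and a net
in $\omega$. For deterministic $c_n$, with failure probability smaller than
any power of $1/N$,
\begin{equation}\label{sup}
\sup_\omega\Big|\sum_{n\in\cN}c_n\mu(n)e^{-2\pi in\cdot\omega}\Big|
\le\ell^{3/4}\Big(\sum_n|c_n|^2\Big)^{1/2}.
\end{equation}

\section{Noise exponents}\label{sec:exp}

For comparison we recall the noiseless result, specialized to a full-range
mask. It is not used in the proofs.

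\begin{proposition}[{\cite[Theorem 1 and Remark 1]{FL13}}]
Assume \eqref{range} and $\ep=0$. Let $f$ have $S$ nonzero pixels, not all
on a line. Then every feasible pair has $e(\tilde f)=0$ with probability at
least $1-|\cN|(2\delta)^{\lfloor S/2\rfloor}$ in the real case, and at
least $1-|\cN|\delta^{\lfloor S/2\rfloor}$ in the nonnegative case.
\end{proposition}

Our first theorem limits every noisy version of this statement.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$N\ge200$ and $0<\ep\le\delta\le1$. For every decoder there is an object
with $1\le f\le2$ on $\cN$ such that, with probability at least $1/3$,
some data $Y$ satisfying \eqref{noise} yield
\[
e(\tilde f)\ge c\min\big(\delta^{1/4}\ep^{3/4},\,N^{1/2}\ep\big).
\]
\end{theorem}

The decoder may know $\delta$, $\ep$, the bounds on $f$ and the law of
$\psi$. Its noise amplification factor is nevertheless at least
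$c\min((\delta/\ep)^{1/4},N^{1/2})$.

The algorithms of \cite{FL13} search for a feasible pair. The next theorem
says what feasibility alone guarantees.

\begin{theorem}\label{thm:feas}
Fix $\delta$, $L$ and $s>0$, let $\ep=N^{-s}$, and assume \eqref{contrast}
and \eqref{range}. Let $e_{\max}$ be the supremum of $e(\tilde f)$ over all
data satisfying \eqref{noise} and all feasible pairs. Then w.h.p.
\[
c\min\big(\ep^{2/3},N^{1/2}\ep\big)\le e_{\max}
\la\min\big(\ep^{2/3},N^{1/2}\ep\big).
\]
If instead $\delta=0$, then $e_{\max}\la\ep$ w.h.p.
\end{theorem}

A suitable choice among the feasible pairs matches Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Fix $\delta$, $L$ and $s>0$, let $\ep=N^{-s}$, and assume \eqref{contrast}
and \eqref{range}. Then w.h.p., for all data satisfying \eqref{noise}, the
decoder of Section \ref{sec:dec} has
\[
e(\tilde f)\la\min\big(\ep^{3/4},N^{1/2}\ep\big).
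\]
\end{theorem}

\begin{remark}
The exponent $3/4$ can be understood as follows. Move $g$ a distance $t$
using differences of translates by at most $pN$ pixels. A fraction $p$ of
the energy of the perturbation leaves $\cN$, which costs $t\sqrt p$ in the
data. At the same cost we may freeze the fraction $p$ of the phases that
are closest to violating the mask constraint. The calibration then has
effective Fisher information $1/(p\delta^2)$ per pixel, against $p^2N^2$
unknown coefficients, so it cannot resolve distances
$t\ll\delta p^{3/2}$. Solving $t\sqrt p=\ep$ and $t=\delta p^{3/2}$ gives
$t=\delta^{1/4}\ep^{3/4}$.
\end{remark}

\begin{remark}
The noise in these theorems is worst-case. They do not contradict the
experiments of \cite{FL13}, where the noise is independent across
frequencies.
\end{remark}

Theorems \ref{thm:lower}, \ref{thm:feas} and \ref{thm:upper} are proved in
Appendices A, B and C.

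\section{Approximate ambiguities}\label{sec:amb}

For the upper bounds we must show that short translates of $g$ and of its
twin account for all approximate solutions. A \emph{filter} is a finitely
supported sequence $a=(a_k)_{k\in\ZZ^2}$, with unnormalized norms $|a|_1$
and $|a|_2$. Put $|k|=\max(|k_1|,|k_2|)$ and
\[
\Gamma(a,b)=a*g+b*g^*,\qquad
r(a,b)=\big(|a|_2^2+|b|_2^2-(\re a_0)^2\big)^{1/2}.
\]

\begin{theorem}\label{thm:amb}
Fix $L$ and $s>0$, let $\ep=N^{-s}$ and assume \eqref{contrast}. The
following holds w.h.p. For every complex array $\tilde g$ supported in
$\cN$ with $\|\,|\hat{\tilde g}|-|\hat g|\,\|\le2\ep$, there are filters
$a,b$ supported in $|k|\le2N/\ell^{10}$ such that $|a|_2+|b|_2\la1$ and
\begin{equation}\label{amb}
\|\tilde g-\Gamma(a,b)\|\la\ep,\qquad
\sum_k|k|\,(|a_k|^2+|b_k|^2)\la N\ep^2 .
\end{equation}
\end{theorem}

This is a quantitative form of Hayes' theorem for randomly phased arrays.
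It is proved in Appendix D by studying the zeros of
\begin{equation}\label{G}
G(z)=|\cN|^{-1/2}\sum_ng(n)e^{i\xi_n\cdot z},\qquad
\xi_n=(1,1)-2n/N,\quad z\in\CC^2 .
\end{equation}
We have $|G(\pi N\omega)|=|\hat g(\omega)|$, and the twin $g^*$ corresponds
to $G^*(z)=\overline{G(\bar z)}$. By \eqref{sup} we may assume throughout
that $|G|\le\ell$ on $\RR^2$.

We also need three estimates for random convolutions, which are proved in
Appendix E.

\begin{lemma}\label{lem:conv}
Assume \eqref{contrast}. W.h.p., the following hold for all
$1\le M\le2N/\ell^{10}$ and all filters $a,b$ supported in $|k|\le M$.
\begin{itemize}
\item[(a)] $\|1_S\Gamma(a,b)\|\la(\sqrt\theta+M/N)(|a|_2+|b|_2)$ for every
$S\subset\cN$ of density at most $\theta$.
\item[(b)] $\|1_\cN\im(\Gamma(a,b)/g)\|\ge c\,r(a,b)$.
\item[(c)] $\|1_{\ZZ^2\setminus\cN}\Gamma(a,b)\|^2
\ge cN^{-1}\sum_k|k|(|a_k|^2+|b_k|^2)$.
\end{itemize}
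\end{lemma}

\section{Phasing with calibration tests}\label{sec:dec}

The true calibration errors are independent of $g$, whereas those of a
false solution are correlated with translates of its masked object. The
decoder looks for this correlation near the ends of the uncertainty
interval. Selecting a candidate that passes tests passed by the truth is a
standard principle of robust statistics; see \cite{ZJS}.

If $s\ge2$, the decoder returns the object of any feasible pair. If $s<2$,
put
\[
p=\ep^{1/2},\qquad
\zeta(u)=\operatorname{sgn}(u)\max(|u|-\delta\pi+2p,\,0),\qquad
\tilde\lambda=i\,\zeta(\tilde\psi)\,\tilde g .
\]
The decoder returns the object of any feasible pair that passes three
tests:
\begin{itemize}
\item[(T1)] the set $\{\zeta(\tilde\psi)\ne0\}$ has density at most
$\ell p$;
\item[(T2)] $\sup_\omega|\hat{\tilde\lambda}(\omega)|\le\ell p^{3/2}$;
\item[(T3)] $|\langle\tilde\lambda,\tilde g(\cdot-k)\rangle|
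+|\langle\tilde\lambda,\tilde g^*(\cdot-k)\rangle|\le\ell p^{3/2}/N$ for
all $k\in\ZZ^2$.
\end{itemize}
If there is no such pair, it returns zero. The conditions are closed and
the accepted pairs form a compact set, so the selection can be made Borel.

\section{Conclusion}\label{sec:con}

For fully supported two-dimensional objects of bounded contrast, any fixed
mask uncertainty in the range \eqref{range} lowers the best worst-case
noise exponent from $1$ to $3/4$. Fitting the constraints alone guarantees
only $2/3$. Both laws hold at polynomially small noise, until the
amplification factor saturates at $N^{1/2+o(1)}$.

We have not matched the dependence on $\delta$ in Theorem \ref{thm:lower}
or removed the factors $N^{o(1)}$. It is also open whether the tests of
Section \ref{sec:dec} can be built into a fast alternating algorithm.

\appendix

\section{Proof of Theorem \ref{thm:lower}}

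We couple two instances that have the same law, the same $\phi_0$, close
data and distant objects. Transport flows are used for related lower
bounds in \cite{CD}. The auxiliary Gaussian velocities are borrowed from
hybrid Monte Carlo \cite{DKPR}. All constants in this appendix are
absolute.

\subsection{A measure-preserving flow}
Let the $f(n)$ be uniform on $[1,2]$, independent of each other and of
$(\phi_0,\psi)$. Put
\[
p=\max\Big(\frac{(\ep/\delta)^{1/2}}{200},\frac1N\Big)\le\frac1{200},
\qquad M=\lfloor pN\rfloor,\qquad D=(2M+1)^2-1\ge p^2N^2 .
\]
Choose one $k$ from each pair $\pm k$ with $0<|k|\le M$. For the $D$
indices $j=(k,\kappa)$, $\kappa\in\{1,i\}$, let
\[
h_j=\kappa\,g(\cdot-k)-\bar\kappa\,g(\cdot+k).
\]
At each frequency, $\hat h_j$ is a purely imaginary multiple of $\hat g$.

Take a smooth $\chi:[0,1]\to[0,1]$ that vanishes near $0$ and $1$, equals
$1$ on $[p,1-p]$ and has $|\chi'|\le2/p$. Put $\chi_1(f)=\chi(f-1)$ and
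$\chi_2(\psi)=\chi(\frac12+\frac\psi{2\delta\pi})$. For fixed $\phi_0$,
define vector fields $X_j$ on the box of all $(f,\psi)$, pixel by pixel, by
\[
X_jf=\chi_1\re(\bar\mu h_j),\qquad X_j\psi=\chi_2\im(\bar\mu h_j)/f .
\]
Then $X_jg=h_j$ at the pixels of $\cN$ where $\chi_1=\chi_2=1$. Since
$h_j(m)$ does not depend on pixel $m$, the divergence of $X_j$ is
\[
d_j=\re\sum_{m\in\cN}w(m)\bar\mu(m)h_j(m),\qquad
w=\chi_1'-(\chi_2+i\chi_2')/f,
\]
and $\EE|w(m)|^2\le C/(p\delta^2)$.

Let $q_j$ be independent standard Gaussians, and solve
\[
(\dot f,\dot\psi)=\sum_jq_jX_j,\qquad\dot q_j=d_j .
\]
The solution exists for all time, and $(f,\psi)$ stays in the box. The
product of this vector field with $e^{-|q|^2/2}$ has divergence
$e^{-|q|^2/2}(\sum q_jd_j-\sum q_j\dot q_j)=0$. Hence the joint law of
$(\phi_0,f,\psi,q)$ is the same at all times.

\subsection{The data move slowly}
Let $h=\sum q_jh_j$. Since $\re(\overline{\hat g}\,\hat h)=0$, the speed of
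$|\hat g|$ is at most $\|\dot g-h\|$. The array $\dot g-h$ is bounded by
$|h|$. It is supported on a frame of width $M$ around $\cN$ and on the
pixels where a cutoff is not $1$. The expected number of these pixels is at
most $Cp|\cN|$, so
\begin{equation}\label{A1}
\EE\|\dot g-h\|^2\le CDp .
\end{equation}

\subsection{The object moves quickly}
Let $n$ be at least $M$ pixels from the boundary, with $\chi_1(f(n))=1$.
Given $(f,\mu)$, the variable $\dot f(n)$ is a centered Gaussian of
variance
\[
\sum_k\big|\bar\mu(n)g(n-k)-\mu(n)\overline{g(n+k)}\big|^2 .
\]
Put $\theta=1/100$. The phase of $g(n-k)$ is uniform, so each of the $D/2$
terms is below $\theta^2$ with probability at most $\theta/2$. By Markov's
inequality the variance is at least $\theta^2D/4$ with probability at least
$1-\theta$. Hence $|\dot f(n)|\ge\theta^2\sqrt D/2$ with probability at
least $1-2\theta$. The expected density of the pixels of $\cN$ where this
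bound fails is at most $6p+2\theta\le0.05$. Therefore
\begin{equation}\label{A2}
\mathbb P\big(\|\dot f\|\ge c_0\sqrt D\big)\ge0.9,\qquad c_0=\theta^2/4 .
\end{equation}

\subsection{The object accelerates slowly}
We have
\[
\ddot f=\sum_{j,j'}q_jq_{j'}X_jX_{j'}f+\chi_1\re\Big(\bar\mu\sum_jd_jh_j\Big).
\]
The function $X_{j'}f(n)$ depends on at most three pixels, and the
components of $X_j$ are bounded. So
$|X_jX_{j'}f(n)|\le C(1+|\chi_1'(f(n))|)$, and the first sum has second
moment at most $CD^2/p$ at each pixel.

For the second sum, put $W_k=\sum_mw(m)\bar\mu(m)g(m-k)$. Then
$d_{(k,\kappa)}=\re(\kappa(W_k-\overline{W_{-k}}))$, and so
\[
\sum_jd_jh_j(n)=\sum_{0<|k|\le M}\big(\overline{W_k}-W_{-k}\big)g(n-k).
\]
Condition on $(f,\psi)$. This fixes $w$ and leaves the $\mu(m)$ independent
and uniform. The two parts of the last sum are sums over $(k,m)$ of the
monomials
\[
\mu(m)\bar\mu(m-k)\mu(n-k),\qquad\bar\mu(m)\mu(m+k)\mu(n-k),
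\]
with coefficients at most $4|w(m)|$. Bound the terms with $m=n$ in the
first part, and with $m=n-k$ in the second, by the triangle inequality.
There are at most $D$ of each kind. Among the remaining terms of either
part, each monomial occurs at most twice, and distinct monomials are
orthogonal. The second moment is thus at most
$C(D^2+D|\cN|)/(p\delta^2)$. Altogether,
\begin{equation}\label{A3}
\EE\|\ddot f\|^2\le CD^2/(p^3\delta^2).
\end{equation}

\subsection{The coupling}
Let $t=c_1\ep/\sqrt p$, and run the flow until time $\tau=t/\sqrt D$. The
definition of $p$ gives $t\le200^2c_1\delta p^{3/2}$. By stationarity,
\eqref{A1} and \eqref{A3},
\[
\EE\|\,|\hat g_\tau|-|\hat g_0|\,\|\le Cc_1\ep,\qquad
\EE\|f_\tau-f_0-\tau\dot f_0\|\le\frac{Ct^2}{\delta p^{3/2}}\le Cc_1t .
\]
Choose $c_1$ small. By \eqref{A2} and Markov's inequality, with probability
at least $0.7$,
\[
\|\,|\hat g_\tau|-|\hat g_0|\,\|\le\ep,\qquad
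\|f_\tau+f_0\|\ge\|f_\tau-f_0\|\ge c_0t/2 .
\]
On this event $Y=|\hat g_0|$ satisfies \eqref{noise} for both instances, so
the decoder has error at least $c_0t/4$ on one of them.

The two instances have the same law. Hence the event that some admissible
$Y$ causes such an error, which is analytic and so measurable, has
probability at least $0.35$. By Fubini's theorem the same holds for some
fixed $f$. Finally,
$t\ge c_1\min(\delta^{1/4}\ep^{3/4},N^{1/2}\ep)$. \qed

\section{Proof of Theorem \ref{thm:feas}}

\subsection{A distant feasible pair}
Take $Y=|\hat g|$, $k=(1,0)$ and $h=g(\cdot-k)-g(\cdot+k)$, and let $v=h/g$
on $\cN$. For small $t>0$ put $\tilde f=f|1+tv|$. Let $\tilde\psi$ be the
point of $[-\delta\pi,\delta\pi]$ nearest to $\psi+\arg(1+tv)$.

Replacing $g$ by $g+th$ changes the Fourier modulus by $O(t^2)$ in norm.
Restricting $g+th$ to $\cN$ changes it by $O(tN^{-1/2})$. Clipping the
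phase changes a pixel by $O(t)$, and only if $|\psi|\ge\delta\pi-Ct$. Such
pixels have density $O(t+1/N)$ w.h.p. The residual is therefore
$O(t^{3/2}+tN^{-1/2})$, and the pair is feasible for
$t=c\min(\ep^{2/3},N^{1/2}\ep)$.

The variables $(\re v(n))^2$ are bounded, have mean at least $1/(2L^2)$ and
have finite range of dependence. So $\|\re v\|\ge c$ w.h.p. Since
$\tilde f-f=tf\re v+O(t^2)$, the lower bound follows.

\subsection{Common estimates}
From now on $(\tilde f,\tilde\psi)$ is any feasible pair, and $a,b$ are
given by Theorem \ref{thm:amb}. For small $|\vartheta|$ we have, at every
pixel,
\begin{equation}\label{point}
|\tilde f-f|+|\tilde\psi-\psi-\vartheta|\le C|\tilde g-e^{i\vartheta}g| .
\end{equation}
Indeed, $|\tilde g-e^{i\vartheta}g|=|\tilde fe^{iu}-f|$ with
$u=\tilde\psi-\psi-\vartheta$. By \eqref{range}, $|u|$ stays a fixed
distance below $2\pi$, and below $\pi$ in the real case. If
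$f\tilde f\ge0$, then $|\tilde fe^{iu}-f|$ dominates $|\tilde f-f|$ and
$|e^{iu}-1|/2$. Otherwise it is at least $c(|f|+|\tilde f|)$.

Let $p=N^{-\kappa}$ with fixed $0<\kappa<2$. Let $a^p,b^p$ be the
restrictions of $a,b$ to $|k|\le pN$, and put $r_p=r(a^p,b^p)$. On $\cN$
define
\[
v_p=\Gamma(a^p,b^p)/g,\qquad e_p=\tilde g-gv_p .
\]
By \eqref{amb}, the part of $(a,b)$ with $M/2<|k|\le M$ has norm
$\la\ep\sqrt{N/M}$. Apply Lemma \ref{lem:conv}(a) and sum over the dyadic
ranges beyond $pN$. For every $S$ of density at most $\theta$ this gives
\begin{equation}\label{B1}
\|1_Se_p\|\la\ep\big(1+\sqrt{\theta/p}\big).
\end{equation}
Taking $S=\cN$ and using $|\,\|\tilde g\|-\|g\|\,|\le2\ep$, we get
\begin{equation}\label{B2}
\|\tilde g-(\re a_0)g\|+\big|\,|\re a_0|-1\big|\la r_p+\ep/\sqrt p .
\end{equation}

\begin{lemma}\label{lem:edge}
Cover $\CC$ by a fixed finite family of closed convex sectors $\Sigma$,
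each contained in the closed upper or lower half-plane. Let
$I_\Sigma\subset[-\delta\pi,\delta\pi]$ be deterministic intervals of
length $p$. W.h.p., for every feasible pair there are a sector $\Sigma$ and
a set $S$ of density between $N^{-o(1)}p$ and $p$ on which
\[
v_p\in\Sigma,\qquad|\im v_p|\ge c\,r_p,\qquad\psi\in I_\Sigma .
\]
\end{lemma}

\begin{proof}
Let $2c$ be the constant of Lemma \ref{lem:conv}(b), and let $\theta$ be
the density of the set $E=\{|\im v_p|\ge cr_p\}$. Removing $\re a_0$ from
the filter does not change $\im v_p$. So Lemma \ref{lem:conv}(a),(b) give
\[
cr_p\le\|1_E\im v_p\|\la(\sqrt\theta+p+1/N)\,r_p .
\]
Hence $\theta\ga1$; this also holds when $r_p=0$. For some $\Sigma$, the
set $E'=E\cap\{v_p\in\Sigma\}$ has density $\ga1$.

Condition on $\mu$. Membership of a pixel in $E'$ is decided by three
inequalities that are linear in $O(1+p^2N^2)$ real parameters, namely the
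filters and the threshold. Counting the faces of a hyperplane arrangement
shows that at most $\exp(C\ell(1+p^2N^2))$ sets $E'$ can occur.

For each of these sets of density $\ga1$, Chernoff's bound gives at least
$cp|E'|$ pixels with $\psi\in I_\Sigma$, except with probability
$\exp(-pN^{2-o(1)})$. The ratio $pN^2/(1+p^2N^2)$ is at least a positive
power of $N$, so a union bound applies. Finally, discard pixels if needed
to make the density at most $p$.
\end{proof}

\subsection{The bound $\ep^{2/3}$}
Assume $s\le2$. Put $\Theta=\pi$ in the real case and $\Theta=2\pi$ in the
nonnegative case. Let $\cK$ be the closed cone of points with argument in
$[-\delta\pi,\delta\pi]+\Theta\ZZ$. Feasibility implies
$e^{i\psi}\tilde g/g\in\cK$.

Starting from the real axis, cut the plane into an even number of equal
sectors of opening $\beta<\min(\Theta-2\delta\pi,\pi)/2$. For each sector
$\Sigma$ there is $\psi_\Sigma\in[-\delta\pi,\delta\pi]$ such that
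\[
\dist(e^{i\psi_\Sigma}v,\cK)\ge c|\im v|,\qquad v\in\Sigma .
\]
To see this, let $[\theta,\theta+\beta]\subset[0,\Theta]$ be the arguments
of $\Sigma$ modulo $\Theta$. If $\theta=0$, take $\psi_\Sigma=\delta\pi$.
If $\theta+\beta=\Theta$, take $\psi_\Sigma=-\delta\pi$. Otherwise the
interval $(\delta\pi-\theta,\Theta-\delta\pi-\theta-\beta)$ meets
$[-\delta\pi,\delta\pi]$, and any common point rotates $\Sigma$ strictly
inside a gap of $\cK$.

Apply Lemma \ref{lem:edge} with $p=\ep^{2/3}$ and $I_\Sigma\ni\psi_\Sigma$.
On the resulting set $S$,
\[
|e_p|\ge\dist(e^{i\psi}v_p,\cK)\ge cr_p-p|v_p| .
\]
Lemma \ref{lem:conv}(a) gives $\|1_Sv_p\|\la\sqrt p$. With \eqref{B1} we
obtain $\sqrt p\,r_p\la\ep+p^{3/2}$, that is, $r_p\la\ep^{2/3}$. By
\eqref{amb} the rest of the filters has norm $\la\ep/\sqrt p$, so
\begin{equation}\label{B3}
r(a,b)\la\ep^{2/3}.
\end{equation}

By \eqref{B2}, one of $\|\tilde g\pm g\|$ is $\la\ep^{2/3}$. In the real
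case we may change the sign of $(\tilde f,a,b)$. In the nonnegative case,
$|\tilde g+g|\ge c$ wherever $|\psi|\le(1-\delta)\pi/2$, so
$\|\tilde g+g\|\ge c$ w.h.p. In both cases we may therefore assume
\begin{equation}\label{B4}
\|\tilde g-g\|\la\ep^{2/3},\qquad\re a_0>0 .
\end{equation}
Now \eqref{point} gives $e(\tilde f)\la\ep^{2/3}$.

\subsection{The bound $N^{1/2}\ep$}
Assume $s>3/2$ and put $t=N^{1/2}\ep$. By \eqref{amb} and $|G|\le\ell$,
\[
\|\tilde g-a_0g-b_0g^*\|\la t .
\]
Applying \eqref{B4} at the larger noise level $1/N$ gives
$\|\tilde g-g\|=o(1)$. Lemma \ref{lem:conv}(b) then gives $b_0=o(1)$, and
hence $a_0=1+o(1)$.

On $\RR^2$ consider
\[
|a_0G+b_0\bar G|^2-|G|^2
=(|a_0|^2+|b_0|^2-1)|G|^2+a_0\bar b_0G^2+\bar a_0b_0\bar G^2 .
\]
As a function of $\omega$, this is a trigonometric polynomial of degree at
most $N$ in each variable. Its root mean square on the torus thus equals
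that on $\cL$, which is $\la t$.

Expanding in monomials of $\mu$ shows that the torus means of $G^4$ and
$G^3\bar G$ have second moments $O(1/|\cN|)$. So w.h.p. the functions
$|G|^2,G^2,\bar G^2$, whose norms are at least one, have pairwise inner
products $o(1)$. It follows that
$|\,|a_0|^2+|b_0|^2-1|+|a_0b_0|\la t$. Thus
$\|\tilde g-e^{i\vartheta}g\|\la t$ with $\vartheta=\arg a_0=o(1)$, and
\eqref{point} gives $e(\tilde f)\la t$.

\subsection{The known mask}
If $\delta=0$, then $\tilde g/g$ is real. So \eqref{amb} and Lemma
\ref{lem:conv}(b) give $r(a,b)\la\ep$, whence
$\|\tilde f-(\re a_0)f\|\la\ep$. Comparing norms gives
$e(\tilde f)\la\ep$. \qed

\section{Proof of Theorem \ref{thm:upper}}

For $s\ge2$ the claim is part of Theorem \ref{thm:feas}. Let $s<2$,
$p=\ep^{1/2}$ and $t=\ep^{3/4}$. Then $t=p^{3/2}=\ep/\sqrt p$.

The true pair, with $\lambda=i\zeta(\psi)g$, passes the tests w.h.p.
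Indeed, $\{\zeta(\psi)\ne0\}$ has density $O(p)$, which gives (T1) and
$\|\lambda\|\le Cp^{3/2}$. Conditioning on $\psi$ and using \eqref{sup}
gives (T2). Conditioning on $\mu$ and $|\psi|$, and applying Hoeffding's
inequality to the signs of $\psi$, gives (T3).

Take any feasible pair that passes the tests. The tests are invariant under
$\tilde f\mapsto-\tilde f$, so we may assume \eqref{B4}. Put $r=r_p$. By
\eqref{B2} and \eqref{point} it suffices to show that $r\la t$. Suppose
instead that $r\ge N^\beta t$ for a fixed $\beta>0$. By \eqref{B3} we also
have $r\la p^{4/3}$.

Let $h=\tilde g-g$ and $\Delta=\tilde\lambda-\lambda$. Let $a'$ be $a^p$
with $1$ subtracted from its central coefficient. On $\cN$ we have
$h=\Gamma(a',b^p)+e_p$, and \eqref{B2} gives
$|a'|_2+|b^p|_2+\|h\|\la r$. Let $S_0$ be the set where $\zeta(\psi)$ or
$\zeta(\tilde\psi)$ is nonzero. By (T1), Lemma \ref{lem:conv}(a) and
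\eqref{B1},
\begin{equation}\label{C1}
\|1_{S_0}e_p\|\la\ep,\qquad\|1_{S_0}h\|\la\sqrt p\,r .
\end{equation}
We now estimate $\re\langle\Delta,h\rangle$ in two ways.

\emph{Upper bound.} By \eqref{point}, $|\Delta|\le C|h|1_{S_0}$. Hence
$|\langle\Delta,e_p\rangle|\la\sqrt p\,r\ep=ptr$. Since
$|a'|_1+|b^p|_1\la pNr$, test (T3) gives
\[
|\langle\lambda,a'*g+b^p*g^*\rangle|
+|\langle\tilde\lambda,a'*\tilde g+b^p*\tilde g^*\rangle|
\la p^{5/2}r=ptr .
\]
By (T2) and Parseval's identity on the torus,
\[
|\langle\tilde\lambda,a'*h+b^p*h^*\rangle|
\le\ell p^{3/2}(|a'|_2+|b^p|_2)\|h\|\la p^{3/2}r^2 .
\]
Adding these estimates, we obtain
\begin{equation}\label{C2}
|\langle\Delta,h\rangle|\la ptr+p^{3/2}r^2\le(N^{-\beta}+p^{1/2})\,pr^2 .
\end{equation}

\emph{Lower bound.} At each pixel,
\[
\re(\bar\Delta h)=\big(\zeta(\tilde\psi)-\zeta(\psi)\big)\im(\bar gh),
\qquad\im(\bar gh)=f\tilde f\sin(\tilde\psi-\psi).
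\]
The function $\zeta$ is nondecreasing. So by \eqref{point},
$\re(\bar\Delta h)\ge0$ wherever $|h|\le c_2$, for a small constant $c_2$.
Elsewhere it is at least $-Cp|h|^21_{S_0}$. By \eqref{C1}, the negative
terms contribute $\la p^2r^2$ in absolute value.

Apply Lemma \ref{lem:edge} to the four quadrants, with every $I_\Sigma$
equal to $[\delta\pi-p,\delta\pi]$. We obtain $S\subset S_0$ of density
$\ga p$ on which $|\im v_p|\ge cr$. Delete the pixels where $|e_p|>cr/2$ or
$|h|>c_2$. By \eqref{C1} they have density
$\la\ep^2/r^2+pr^2\le(N^{-2\beta}+r^2)p$, so a set of density $\ga p$
remains.

On that set $|\im(h/g)|\ge cr/2$. Hence $|\tilde\psi-\psi|\ge cr/4$, and
\[
|\zeta(\tilde\psi)-\zeta(\psi)|\ge\min(|\tilde\psi-\psi|,p)\ge cr/4 .
\]
Therefore $\re\langle\Delta,h\rangle\ga pr^2$. This contradicts \eqref{C2}
for large $N$. \qed

\section{Proof of Theorem \ref{thm:amb}}

Define $H$ from $\tilde g$ as in \eqref{G}, and put $E=HH^*-GG^*$. Where
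$E$ is small, one of $H,H^*$ is small at each zero of $G$. We show that
locally it is always the same one, divide it by $G$, and patch the
quotients together. The first step is modeled on the cohomological proof
that an ample divisor on a surface is connected \cite[III.7.9]{Hart}.

Fix $0<\alpha\le1/100$ and put $\sigma=N^{-\alpha}$. We prove the theorem
with additional factors of at most $\sigma^{-240}$. Letting $\alpha\to0$
slowly then gives the stated form. Write $z=(x,y)$ and
\[
w(z)=\cosh(\im x)\cosh(\im y),\qquad V=G_y\partial_x-G_x\partial_y ,
\]
so that $VG=0$. Since $|G|\le\ell$ on $\RR^2$, Bernstein's inequality and
the Phragm\'en--Lindel\"of principle bound $G$, $G^*$ and all their partial
derivatives by $4\ell w$. Finally, put
\[
\Pi(T)=\{x\in\CC:|\re x|\le T^2,\ |\im x|\le T\},\quad
T_1=\ell^{13},\quad T_2=T_1^3,\quad T_3=T_2^3,
\]
and $\Omega=\Pi(T_3)^2$. We work near the points $q\in\pi\ZZ^2$. A shift by
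$\pi N$ in either variable multiplies $G,G^*,H,H^*$ by the same sign, so
only $N^2$ of these points matter.

\subsection{Degenerate points}
Let
\[
\cB=\{|G|+|\nabla G|\le\sigma w\}\cup
\{|G|+|G^*|\le\sigma w,\ |VG^*|\le\sigma w^2\}.
\]

\begin{lemma}\label{lem:bad}
There is $K=K(\alpha)$ such that, for any fixed positive power $\rho$ of
$1/\ell$, w.h.p. each set $\cB\cap(q+\Omega)$ is covered by $K$ balls of
radius $\rho$.
\end{lemma}

\begin{proof}
Put $\tau=\sigma^{1/36}$. Take a bounded number of points
$z_1,\dots,z_m\in q+\Omega$. Assume that each is at distance at least
$\rho/2$ from the others, except for at most one partner at distance at
least $\tau$. Let
\[
X=\big((G(z_j),\nabla G(z_j))/w(z_j)\big)_{j\le m}\in\CC^{3m}.
\]
We claim that for every Borel set $\mathcal S$, with
$\sigma$-neighborhood $\mathcal S_\sigma$,
\begin{equation}\label{small}
\mathbb P(X\in\mathcal S)\la\tau^{-18m}\operatorname{vol}(\mathcal S_\sigma),
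\end{equation}
and that the power of $\tau$ can be omitted if there are no partners.

For $\lambda\in\CC^{3m}$ we have
$\lambda\cdot X=|\cN|^{-1/2}\sum_ng(n)u(\xi_n)$, where
\[
u(\xi)=\sum_j(\lambda_{j0}+i\lambda_{j1}\xi_1+i\lambda_{j2}\xi_2)\,
e^{i\xi\cdot z_j}/w(z_j).
\]
We bound $u$ from below by duality. Fix $j$. Choose a smooth bump
$\varphi_0$ of mass one, at scale $1/T_3$, inside a corner of $[-1,1]^2$
where $|e^{i\xi\cdot z_j}|\ge cw(z_j)$. For a polynomial $P$, the function
$\varphi=w(z_j)e^{-i\xi\cdot z_j}P(i\partial_\xi)\varphi_0$ satisfies
\[
\int\varphi(\xi)e^{i\xi\cdot z}d\xi
=w(z_j)P(z-z_j)\int\varphi_0(\xi)e^{i\xi\cdot(z-z_j)}d\xi .
\]
For each $j'\ne j$, include in $P$ the square of an affine function that
equals $1$ at $0$, vanishes at $z_{j'}-z_j$ and has gradient of length
$1/|z_{j'}-z_j|$. One further affine factor makes the value and gradient at
$z_j$ equal to $w(z_j)$ times any prescribed unit vector of $\CC^3$.

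The coefficients of $P$ are $\la\tau^{-3}$, and so is $\|\varphi\|_{L^2}$.
Testing $u$ against $\varphi$ gives
$\int_{[-1,1]^2}|u|^2\ga\tau^6|\lambda|^2$. Since
$|u|+|\nabla u|\la|\lambda|$ on the square, the Riemann sum
$|\cN|^{-1}\sum|u(\xi_n)|^2$ obeys the same bound. For
$|\lambda|\le1/\sigma$ we obtain, with $J_0$ the Bessel function,
\[
|\EE e^{i\re\lambda\cdot X}|
=\prod_n\big|J_0(|\cN|^{-1/2}|f(n)u(\xi_n)|)\big|
\le\exp(-N^{-o(1)}\tau^6|\lambda|^2).
\]
Esseen's inequality \cite{Ess} bounds the probability of any ball of radius
$\sigma$ by $C_m\sigma^{6m}$ times the integral of the left side over
$|\lambda|\le1/\sigma$. Covering $\mathcal S$ by such balls proves
\eqref{small}.

We divide the points of $\cB$ into three types, and move each point to a
deterministic net. The defining inequalities persist up to factors
$N^{o(1)}$, and all entries of $X$ are $O(\ell)$.
\begin{itemize}
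\item[(i)] Points with $|G|+|\nabla G|\le\sigma w$. A $\sigma$-net has
$\la\sigma^{-4}$ points, and the condition has volume $\la\sigma^6$. In a
union bound, each point costs a factor $\la\sigma^2$.
\item[(ii)] Other points with $|\im z|\ge\tau$. Use $z$ and $\bar z$ as
partners. Two complex values and a complex $2\times2$ determinant are
$\la\sigma$, a condition of volume $\la\sigma^6$ in $\CC^6$. The cost is
$\la\sigma^{-4}\sigma^6\tau^{-36}=\sigma$.
\item[(iii)] Other points with $|\im z|<\tau$. At the real point $\re z$ we
have $|G|+|\im(G_y\bar G_x)|\la\tau$. A real $\tau$-net has $\la\tau^{-2}$
points, and the volume is $\la\tau^3$. The cost is $\la\tau$.
\end{itemize}
Let $K_0=\lceil108/\alpha\rceil$. Consider $K_0$ points of one type, each
at distance at least $\rho$ from the others and from their conjugates. By
\eqref{small}, such a family exists for some $q$ with probability
$\la N^2\tau^{K_0}\le1/N$. If none exists, maximal separated families of
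the three types, with their conjugates, give the cover with $K=6K_0$.
\end{proof}

\subsection{A vanishing lemma}
The following is a local form of Liouville's theorem that tolerates a few
small holes.

\begin{lemma}\label{lem:van}
Fix $m\ge0$. Let $T$ and $1/d$ be fixed positive powers of $\ell$, and let
$\rho\le(d/T^3)^m$. Suppose that $u$ is $C^1$ on $\Pi(T)$ minus $m$ closed
discs of radius $\rho$ with centers $x_j$, and that
\[
|u|\le Be^{-|\im x|/2},\qquad|\partial_{\bar x}u|\le Be^{-T^{2/3}} .
\]
Then, for large $N$, $|u(x_0)|\le Be^{-\sqrt T}$ at every
$x_0\in\Pi(T^{1/3})$ whose distance from all the $x_j$ is at least $d$.
\end{lemma}

\begin{proof}
Let
\[
Q(x)=e^{-(x-x_0)^2/T^2}\prod_j
\Big(\frac{x-x_j}{x_0-x_j}\Big)^{\lceil\sqrt T\rceil}.
\]
Each ratio is at most $3T^2/d$ on $\Pi(T)$. So
$|Q|\le\exp(C\sqrt T\log T)$ on $\Pi(T)$, and $|Q|\le e^{-T}$ on its
vertical sides. Within $2\rho$ of a center, the product of the ratios is at
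most $1/T$, so $|Q|\le e^4T^{-\sqrt T}$.

Apply the Cauchy--Pompeiu formula to $Qu$ on $\Pi(T)$ minus the discs of
radius $2\rho$. On the horizontal sides use $|u|\le Be^{-T/2}$. The area
term and all boundary terms are $o(Be^{-\sqrt T})$, and $Q(x_0)=1$.
\end{proof}

\subsection{Local division}
Put $d=T_1^{-64K^2}$ and $\rho=(d/T_3^3)^K$, and assume the event of Lemma
\ref{lem:bad}. Let
\[
\eta_q=\int_{\RR^2}|E(u)|(1+|u-q|)^{-3}du .
\]

\begin{lemma}\label{lem:loc}
For each $q$ there are holomorphic functions $A_q,B_q$ on the bidisc of
radius $T_1/4$ about $q$, with $|A_q|+|B_q|\la\sigma^{-40}$, such that
\[
|H-A_qG-B_qG^*|^2\la\sigma^{-240}\min(\eta_q,\eta_q^2)
\]
at all real points of the bidisc with $y$ outside a set of measure $O(d)$.
\end{lemma}

\begin{proof}
Translate $q$ to $0$ and write $\eta=\eta_q$. A function with frequencies
in $[-j,j]^2$, $j=1,2$, is reproduced by a smooth Fourier multiplier
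supported within $1/T_3$ of that square. For $z\in\Omega$, the kernel at
$z-u$ and its derivatives of bounded order are
$\la w(z)^j(1+|u|)^{-3}$. Hence $E$ and its derivatives of order at most
two are $\la\eta w^2$ on $\Omega$.

If $\eta>\sigma^{40}$, take $A_q=B_q=0$ and use $|H|^2\le\ell^2+|E|$ on
$\RR^2$. From now on assume $\eta\le\sigma^{40}$. The same inequality and
the kernel bound show that $H$, $H^*$ and their derivatives of order at
most two are $\la w$ on $\Omega$.

\medskip\noindent\emph{Step 1: labeling the zeros of $G$.}
Let $U=\{z\in\Omega\setminus\cB:|G|<\sigma^{24}w\}$, and put
\[
h_j=\frac{V^jH}{w^{j+1}},\quad k_j=\frac{V^jH^*}{w^{j+1}},\quad
P_1^2=|h_0|^2+|h_1|^2,\quad P_2^2=|k_0|^2+|k_1|^2 .
\]
Since $VG=0$,
\begin{equation}\label{D1}
V^j(HH^*)=G\,V^jG^*+V^jE .
\end{equation}
On $U$ the quantities $h_0k_0$, $h_0k_1+h_1k_0$ and
$h_0k_2+2h_1k_1+h_2k_0$ are therefore $\la\sigma^{24}$ in modulus. The
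first two control the product and the sum of $h_0k_1$ and $h_1k_0$, so both
of these are $\la\sigma^{12}$. Multiplying the third by $h_1k_1$ gives
$|h_1k_1|\la\sigma^6$. Hence $P_1P_2\la\sigma^6$.

Next take the gradient of \eqref{D1} for $j=0,1$. On $U$ this gives
\[
P_1+P_2\ga\frac{|\nabla G|}w\Big(\frac{|G^*|}w+\frac{|VG^*|}{w^2}\Big)
\ge\frac{\sigma^2}4 .
\]
So at each point of $U$, one of $P_1,P_2$ is $\la\sigma^4$ and the other is
$\ga\sigma^2$.

Let $\chi=\chi_0(P_1^2/\sigma^6)$, where $\chi_0$ is a smooth cutoff equal
to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then
$|\nabla\chi|\la\sigma^{-6}$ on $\Omega$. On $U$, the function $\chi$ is
locally constant with values $0$ and $1$.

\medskip\noindent\emph{Step 2: the label is constant.}
Let $Z\subset\RR$ consist of the real and imaginary parts of the
coordinates of the $K$ centers in Lemma \ref{lem:bad}. Put
\[
\Pi^\circ=\{x\in\Pi(T_1):\dist(\re x,Z)\ge d\ \text{ or }\
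\dist(\im x,Z)\ge d\}.
\]
This is a union of full horizontal and vertical segments, so it is
connected. Its complement in $\Pi(T_1)$ is covered by $16K^2$ discs of
radius $2d$. No point of $\Omega$ with a coordinate in $\Pi^\circ$ lies in
$\cB$.

Define $\nu_1=\chi_{\bar x}/G$ and $\nu_2=\chi_{\bar y}/G$, extended by
zero on $U$. These functions are smooth on $\Omega\setminus\cB$, with
$|\nu_j|\la\sigma^{-30}/w$ and
$\partial_{\bar y}\nu_1=\partial_{\bar x}\nu_2$. Let $\theta$ be a smooth
cutoff with bounded gradient, supported in the interior of $\Pi(T_3)$ and
equal to $1$ at distance at least $1$ from the boundary. Put
$\kappa=1-1/T_1$. For $x\in\Pi(T_2)$, and $y\in\Pi(T_3)$ outside the
projections of the $K$ balls, define the area integrals
\[
R_\pm(x,y)=\frac1\pi\int_\CC\theta(x')\,
\frac{e^{-(x-x')^2/T_3^2\pm i\kappa(x-x')}}{x-x'}\,\nu_1(x',y)\,d^2x' .
\]
They satisfy
\[
\partial_{\bar x}R_\pm=\nu_1,\qquad
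|R_\pm|\la\sigma^{-30}e^{\mp\kappa\im x-|\im y|}.
\]

The kernel of $R_+-R_-$ is entire in $x'$. Differentiate in $\bar y$, use
$\partial_{\bar y}\nu_1=\partial_{\bar x}\nu_2$, and integrate by parts.
The derivative falls only on $\theta$. Near the horizontal sides we gain
the factor $e^{-(1-\kappa)T_3}$, and near the vertical sides the Gaussian
gains more. Hence
\[
|\partial_{\bar y}(R_+-R_-)|\le Ne^{T_2}e^{-T_3/T_1}.
\]
Apply Lemma \ref{lem:van} in the variable $y$, with $T=T_3$ and
$B=Ne^{T_2}$. It gives $|R_+-R_-|\le e^{-2T_2}$ for $y\in\Pi^\circ$.
Using the bound for $R_-$ when $\im x<0$, we conclude that
\begin{equation}\label{D2}
|R_+|\la\sigma^{-30}e^{-\kappa|\im x|-|\im y|}
\qquad\text{on }\Pi(T_2)\times\Pi^\circ .
\end{equation}

Both $\Phi=\chi-GR_+$ and
\[
F=\chi(1-\chi)/G+(2\chi-1)R_+-GR_+^2
\]
are holomorphic in $x$, as differentiation shows; the first term of $F$ is
zero on $U$. Moreover $GF=\Phi(1-\Phi)$, and \eqref{D2} gives
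$|F|\le Ne^{-|\im x|/2}$. Lemma \ref{lem:van} with $T=T_2$ and no holes
yields
\[
|\Phi(1-\Phi)|\le N^2e^{2T_1-T_1^{3/2}}=o(1)
\qquad\text{on }\Pi(T_1)\times\Pi^\circ .
\]
This set is connected and $\Phi$ is continuous. So $\Phi=\iota+o(1)$ on it,
for a single $\iota\in\{0,1\}$.

Let $U'=\{|G|\le\sigma^{40}w\}$. On $U'\cap(\Pi(T_1)\times\Pi^\circ)$ we
have $|GR_+|\la\sigma^{10}$, by \eqref{D2} and the choice of $\kappa$.
Thus $\chi=\iota$ there. Exchanging $x$ and $y$ shows that $\chi$ is also
constant on $U'\cap(\Pi^\circ\times\Pi(T_1))$.

The two constants agree, because $U'$ meets $\Pi^\circ\times\Pi^\circ$.
Suppose it did not, and take a real $y\in\Pi^\circ$. Lemma \ref{lem:van}
would apply to $1/G(\cdot,y)$ with $T=T_1$, $B=N$, the $16K^2$ holes of
radius $2d$, and distance parameter $1/\ell$. This would give
$|G(x,y)|\ge e^{\sqrt{T_1}}/N>\ell$ at some $x\in[0,1]$, a contradiction.

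\medskip\noindent\emph{Step 3: good lines.}
We treat the case $\iota=1$, in which $P_2\ga\sigma^2$ at the points of
$U'$ just considered. If $\iota=0$, the same argument with $H$ and $H^*$
exchanged approximates $H^*$ by $AG$, and we take $A_q=0$, $B_q=A^*$.

Let $W=\{z\in\Pi(T_1)^2\setminus\cB:|G|+|G^*|\le\sigma^{20}w\}$. On $W$,
the Jacobian determinant of $(G,G^*)$ has modulus $|VG^*|>\sigma w^2$, so
the least singular value of the Jacobian is $\ga\sigma w$. By Taylor's
formula, two points of $W$ within $\sigma^2$ of each other are within
$\sigma^{18}$. Thus $W$ is covered by $\la\sigma^{-8}$ sets of diameter
$\sigma^{18}$.

Call a value of $x$ or $y$ \emph{good} if it lies in $\Pi^\circ$ and
outside the corresponding projection of $W$. All real $y\in[-T_1,T_1]$
outside a set of measure $O(d)$ are good. There is also
$\varrho\in[T_1/2,T_1]$ such that every $x$ with $|x|=\varrho$ is good.

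At every point of $\Pi(T_1)^2$ with a good coordinate,
\begin{equation}\label{D3}
|G|+|H^*|\ge\sigma^{40}w .
\end{equation}
Otherwise the point lies in $U'$, so $|k_1|\ga\sigma^2$. Then \eqref{D1}
with $j=1$ gives $|h_0|\la\sigma^{38}$, and the gradient of \eqref{D1} with
$j=0$ gives $|G^*\nabla G|\la\sigma^{38}w^2$. But the point is outside $W$
and $\cB$, so $|G^*\nabla G|\ge\sigma^{21}w^2/4$.

\medskip\noindent\emph{Step 4: division.}
Put $J=|G|^2+|H^*|^2$ and $A^\flat=(H\bar G+G^*\overline{H^*})/J$. A direct
calculation gives
\[
H-A^\flat G=\frac{E\,\overline{H^*}}J,\qquad
\partial_{\bar x}A^\flat=\frac{E\,\overline{(H^*G_x-GH^*_x)}}{J^2},
\]
and likewise in $y$. Where \eqref{D3} holds, we get
$|A^\flat|\la\sigma^{-40}$ and $|\bar\partial A^\flat|\la\sigma^{-120}\eta$.
Define $B_q=0$ and
\[
A_q(x,y)=\frac1{(2\pi i)^2}\oint_{|x'|=\varrho}\oint_{|y'|=\varrho}
\frac{A^\flat(x',y')\,dy'\,dx'}{(x'-x)(y'-y)} .
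\]
This function is holomorphic and $\la\sigma^{-40}$ on the bidisc of radius
$T_1/4$. Let $(x,y)$ be a real point of the bidisc with $y$ good. Apply the
Cauchy--Pompeiu formula first to $A^\flat(\cdot,y)$, and then to
$A^\flat(x',\cdot)$ for each $|x'|=\varrho$. The result is
$|A^\flat-A_q|\la\sigma^{-120}\eta$ at $(x,y)$, which proves the lemma.
\end{proof}

\subsection{Patching}
In this subsection, norms of functions on $\RR^2$ are averages over a
period.

On $\cL$ write $\Delta=|\hat{\tilde g}|-|\hat g|$, so that
$E=2|\hat g|\Delta+\Delta^2$ there. As a function of $\omega$, $E$ has
degree at most $N$ in each variable. It is therefore the sum of the
trigonometric interpolants $E_1,E_2$ of these two terms. Parseval's
identity gives $\|E_1\|_{L^2}\le4\ell\ep$, and the $L^1$ bound for the
Dirichlet kernel gives $\|E_2\|_{L^1}\le C\ell^2\ep^2$. If
$\eta\le\eta'+\eta''$ with all three nonnegative, then
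$\min(\eta,\eta^2)\le4(\eta'^2+\eta'')$. Summing over one period, we obtain
\begin{equation}\label{D4}
N^{-2}\sum_q\min(\eta_q,\eta_q^2)\la\ep^2 .
\end{equation}

Put $R=\ell^{10}$ and $m=\lceil\ell^2\rceil$. Let $\varphi_q$ be the
indicator of $q+[0,\pi)^2$, convolved $m$ times with the uniform density on
$[-R,R]^2$. These functions form a partition of unity. Each is supported
within $T_1/8$ of $q$, and $|\partial_x^j\varphi_q|\le R^{-j}$ for
$j\le m$. On its support, Cauchy's estimate gives
$|\partial_x^jA_q|\le R^{-j}\sup|A_q|$ for $j\le m$.

Choose $A_q,B_q$ periodically in $q$, and put $A=\sum\varphi_qA_q$ and
$B=\sum\varphi_qB_q$. Then $|A|+|B|\la\sigma^{-40}$, and the $m$th
derivatives of $A$ and $B$ in either variable are at most $N(2/R)^m$.
Deleting all frequencies outside $[-4/R,4/R]^2$ therefore changes $A$ and
$B$ uniformly by $O(N^32^{-m})$, which is smaller than any power of $1/N$.
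After this deletion,
\[
A(u)=\sum_ka_ke^{-2ik\cdot u/N},\qquad B(u)=\sum_kb_ke^{-2ik\cdot u/N},
\]
where $|k|\le2N/\ell^{10}$ and $|a|_2+|b|_2\la\sigma^{-40}$.

The function $D=H-AG-BG^*$ has frequencies in $[-2,2]^2$, and
$\|D\|_{L^2}=\|\tilde g-\Gamma(a,b)\|$. Divide a period into squares $Q$ of
side $\pi/100$. Each square meets the supports of $O(T_1^2)$ functions
$\varphi_q$, and $T_1^2d=o(1)$. So $Q$ contains a point $u_Q$ at which
Lemma \ref{lem:loc} applies for all these $q$. By \eqref{D4}, the root mean
square of the values $D(u_Q)$ is $\la\sigma^{-120}\ep$.

Expand $D(u_Q)$ in a Taylor series about $u\in Q$, and use
$\|\partial^\beta D\|_{L^2}\le2^{|\beta|}\|D\|_{L^2}$. This shows that $D$
differs in $L^2$ from the step function with values $D(u_Q)$ by at most
$(e^{4\pi/100}-1)\|D\|_{L^2}\le\|D\|_{L^2}/2$. Hence
\[
\|\tilde g-\Gamma(a,b)\|\la\sigma^{-120}\ep .
\]
Since $\tilde g$ vanishes outside $\cN$, Lemma \ref{lem:conv}(c) gives the
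second estimate in \eqref{amb}. \qed

\section{Proof of Lemma \ref{lem:conv}}

\subsection{Part (a)}
This is the standard chaining argument for random Fourier and circulant
matrices \cite{RV,KMR}. Let $\Sigma_m$ be the set of sequences on
$[-N,N]^2$ with at most $m$ nonzero entries and $|\cdot|_2\le1$. Put
$|a|_F=\sup_\omega|\sum a_ke^{-2\pi ik\cdot\omega}|$. By Hoeffding's
inequality and Parseval's identity, the process
\[
X(x,a)=\sum_n\bar x_n\,(a*g)(n),\qquad x,a\in\Sigma_m,
\]
has subgaussian increments for the metric $CL(|x-x'|_F+|a-a'|_F)$.

Consider the logarithm of the covering number of $\Sigma_m$ at radius $u$
in $|\cdot|_F$. For $u\le1$ it is at most $Cm\log(N/u)$, by volume. For
$1\le u\le2\sqrt m$ it is at most $Cm\ell^2/u^2$, by Maurey's method.
Indeed, $|a|_1\le\sqrt m$, so an average of $J$ randomly sampled coordinate
vectors, suitably scaled, approximates $a$ to within $C\sqrt{m\ell/J}$.

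Dudley's integral now gives $\EE\sup|X|\le C\sqrt m\,\ell^2$. By Markov's
inequality, w.h.p. $\sup|X|\le\sqrt m\,\ell^4$ for all $O(\ell)$ dyadic
values of $m$. The same holds for $g^*$. Taking $m$ of order $|S|+M^2$ and
$x$ supported in $S$ proves (a).

\subsection{Parts (b) and (c)}
We use the matrix Chernoff bound \cite{Tropp} in the following form. Let
$Q_0$ be a positive definite quadratic form on $\RR^m$, and let $Q_j$ be
independent random forms with $0\le Q_j\le RQ_0$ and
$\sum\EE Q_j\ge\nu Q_0$. Then $\sum Q_j\ge\nu Q_0/2$ with probability at
least $1-me^{-\nu/(8R)}$.

It suffices to take $M=\lfloor2N/\ell^{10}\rfloor$. Choose $J\ge cN/M$
intervals $I_j\subset[N/8,N/4]$, each containing $M$ integers, at mutual
distances greater than $2M$.

For (b), work on the real space of filters with $\re a_0=0$, and take
$Q_0=|a|_2^2+|b|_2^2$. The forms
\[
Q_{jj'}=\sum_{n\in I_j\times I_{j'}}\big(\im(\Gamma(a,b)/g)(n)\big)^2
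\]
depend on disjoint sets of mask values, so they are independent. The
variable $(\Gamma(a,b)/g)(n)-a_0$ is rotation invariant, which gives
$\EE Q_{jj'}\ge cM^2Q_0$. Apply \eqref{sup} to the two squares of side $3M$
on which $Q_{jj'}$ depends. This gives $Q_{jj'}\le\ell^2M^2Q_0$, outside an
event of probability smaller than any power of $1/N$.

Replace $Q_{jj'}$ by zero on that event. Independence is preserved, and the
expectation changes by $o(1)Q_0$, since always $Q_{jj'}\le N^CQ_0$. The
matrix Chernoff bound, with $\nu=cN^2$ and $R=\ell^2M^2$, proves (b).

For (c), consider the part of $\Gamma(a,b)$ to the right of $\cN$. It
depends only on the coefficients with $k_1\ge1$. Put
\[
Q_0=\sum_{k_1\ge1}k_1(|a_k|^2+|b_k|^2),\qquad
Q_j=\sum_{n_1>N,\ n_2\in I_j}|\Gamma(a,b)(n)|^2 .
\]
The $Q_j$ are independent, and $\EE Q_j\ge MQ_0$. The coefficients with
$2^i\le k_1<2^{i+1}$ involve $g$ and $g^*$ only on a rectangle of size
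$2^{i+1}\times3M$. Apply \eqref{sup} to these rectangles, and the
Cauchy--Schwarz inequality over the $O(\ell)$ values of $i$. This gives
$Q_j\le\ell^3MQ_0$ outside a negligible event.

Truncate as before. Since $J/\ell^3\ge c\ell^7$, the matrix Chernoff bound
gives $\sum_jQ_j\ge cNQ_0$ w.h.p. Adding the corresponding estimates for
the other three sides and dividing by $|\cN|$ proves (c). \qed

\begin{thebibliography}{99}

\bibitem{BEGM} A. Barnett, C. L. Epstein, L. Greengard and J. Magland,
``Geometry of the phase retrieval problem,'' Inverse Problems {\bf 36},
094003 (2020).

\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu and R. Xia, ``Stable recovery and
benign overparameterized landscapes for phase retrieval from coded
diffraction patterns,'' arXiv:2609.30825.

\bibitem{CLS} E. J. Cand\`es, X. Li and M. Soltanolkotabi, ``Phase
retrieval from coded diffraction patterns,'' Appl. Comput. Harmon. Anal.
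{\bf 39}, 277--299 (2015).

\bibitem{CD} P. Chao and E. Dobriban, ``Minimax statistical estimation
under Wasserstein contamination,'' arXiv:2308.01853.

\bibitem{CF} P. Chen and A. Fannjiang, ``Fourier phase retrieval with a
single mask by Douglas--Rachford algorithm,'' arXiv:1509.00888.

\bibitem{DKPR} S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth,
``Hybrid Monte Carlo,'' Phys. Lett. B {\bf 195}, 216--222 (1987).

\bibitem{EE} V. Elser and S. Eisebitt, ``Uniqueness transition in noisy
phase retrieval,'' arXiv:1009.4693.

\bibitem{Ess} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the
concentration function,'' Z. Wahrsch. Verw. Gebiete {\bf 5}, 210--216
(1966).

\bibitem{F12} A. Fannjiang, ``Absolute uniqueness of phase retrieval with
random illumination,'' Inverse Problems {\bf 28}, 075008 (2012).

\bibitem{FC} A. Fannjiang and P. Chen, ``Blind ptychography: uniqueness and
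ambiguities,'' arXiv:1806.02674.

\bibitem{FL12} A. Fannjiang and W. Liao, ``Phase retrieval with random
phase illumination,'' J. Opt. Soc. Am. A {\bf 29}, 1847--1859 (2012).

\bibitem{FL13} A. Fannjiang and W. Liao, ``Fourier phasing with
phase-uncertain mask,'' Inverse Problems {\bf 29}, 125001 (2013).

\bibitem{Hart} R. Hartshorne, \emph{Algebraic Geometry}, Springer (1977).

\bibitem{Hayes} M. Hayes, ``The reconstruction of a multidimensional
sequence from the phase or magnitude of its Fourier transform,'' IEEE
Trans. Acoust. Speech Signal Process. {\bf 30}, 140--154 (1982).

\bibitem{HL} G. Huang and S. Li, ``PhaseLift for coded diffraction
patterns: optimal sampling rate,'' arXiv:2608.02450.

\bibitem{HWZ} M. Huang, J. Wen and R. Zhang, ``Recovery performance of
PhaseLift for phase retrieval from coded diffraction patterns,''
arXiv:2509.10300.

\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, ``Suprema of chaos
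processes and the restricted isometry property,'' Comm. Pure Appl. Math.
{\bf 67}, 1877--1904 (2014).

\bibitem{LYCM} S. Liu, H. Yang, J. Chen and A. Maleki, ``Fundamental limits
of coherent imaging in the presence of atmospheric turbulence,''
arXiv:2611.06784.

\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from
Fourier and Gaussian measurements,'' Comm. Pure Appl. Math. {\bf 61},
1025--1045 (2008).

\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random
matrices,'' Found. Comput. Math. {\bf 12}, 389--434 (2012).

\bibitem{ZJS} B. Zhu, J. Jiao and J. Steinhardt, ``Generalized resilience
and robust statistics,'' Ann. Statist. {\bf 50}, 2256--2283 (2022).

\end{thebibliography}
\end{document}
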